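\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\operatorname{Risk}}
\title{Undetectable prediction-risk reversals under spatial sampling with a varying covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
A recent four-site example reverses the risk ranking of two spatial predictors without changing the observation law or the conditional site inclusion probabilities. Its sampling mechanisms are tuned to one Gaussian law. When $n$ of $N$ sites are sampled, with $2\leq n\leq N-2$, we remove this tuning for every analytic Gaussian family of algebraic dimension below $N-n$: one pair of mechanisms is undetectable at every parameter and reverses the ranking at almost every parameter. The dimension bound is sharp. For two of four collinear sites and an exponential covariance of varying range, such a pair exists if and only if the gaps between the sites are commensurable. In the same design it never exists for a Mat\'ern covariance whose smoothness is not a half-integer.
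\end{abstract}

\section{Introduction}
Preferential sampling can change which spatial predictor is best \citep{diggle2010}, and \citet{shirota2026} shows that it can do so undetectably. In that example two of four sites are selected. Two mechanisms have the observation law and the conditional site inclusion probabilities of simple random sampling, yet they rank two predictors in opposite orders. The construction divides by the Gaussian density of the field at the four sites, so a different covariance calls for different mechanisms. A selection rule used over several seasons would meet several covariances. We ask whether one rule can remain undetectable, and still reverse the ranking, as the covariance varies.

The number of varying parameters does not settle this question. Suppose that $n$ of $N$ sites are sampled, with $2\leq n\leq N-2$, and that the mean and covariance at the sites depend analytically on a parameter. Let $p$ be the largest number of their entries that are algebraically independent. If $n+p<N$, we construct mechanisms that are undetectable at every parameter and reverse the ranking at almost every parameter. The inequality cannot be relaxed for any such $N$ and $n$ (Theorem~\ref{thm:common}). On a square grid, one pair of mechanisms is then undetectable for all isotropic Gaussian fields that are nondegenerate at the sites, even when the sampled fraction is $1-O(1/\sqrt{\log N})$ (Corollary~\ref{cor:grid}).

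In the opposite direction, for almost every configuration of sites, the observation laws over any interval of known Mat\'ern ranges determine the whole mechanism (Theorem~\ref{thm:general}). In the original design of two among four collinear sites, with exponential covariance, the reversal survives variation of the range exactly when the three gaps have rational ratios. It does not survive, for any gaps, when the Mat\'ern smoothness is not a half-integer (Theorem~\ref{thm:four}). Four equally spaced sites thus behave differently for smoothness $1/2$ and smoothness $1$.

A parameter that moves the field law but not the selection rule is an instrument, and the link between instruments and completeness is well established \citep{newey2003,dhaultfoeuille2010}. Curved exponential families can be complete \citep{messig1993}, while polynomial relations among natural parameters give bounded functions of mean zero through the method of \citet{wijsman1958}; see also \citet{linnik1968}. That method differentiates with respect to the sufficient statistic and needs it to have a density, which the quadratic statistics of one Gaussian vector need not have. We differentiate with respect to the field values and find the operator by the dimension count of \citet{lipshitz1988}. Minimizing its order produces the risk gap. The sign pattern and the risk identity come from \citet{shirota2026}. Our identification results use an asymptotic form of the algebraic independence of Bessel functions, a subject going back to \citet{siegel1929} and \citet{kolchin1968}. We prove the form that we need.

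\section{Observation structure and completeness}
Let $a_1,\dots,a_N$ be distinct sites in $[0,1]^d$, and let $Z$ be a measurable Gaussian field with continuous mean and continuous covariance $k$. The target is $T=Z(\cdot)\in L^2([0,1]^d)$. Put $X_i=Z(a_i)$ and $Y_i=X_i+\epsilon_i$, where the errors are independent $N(0,\tau^2)$ variables, independent of $Z$, and $0\leq\tau<\infty$. A \emph{mechanism} assigns Borel probabilities $q_r(x)$, $x\in\R^N$, to the $n$-subsets $r$ of $\{1,\dots,N\}$. Given the field and the errors, the sample $R$ is drawn from $q(X)$, and we observe $O=(R,Y_R)$. Mechanisms that agree Lebesgue-almost everywhere are identified with each other.

An \emph{analytic family} is a family of laws $N(\mu_\theta,K_\theta)$ for $X$, with $K_\theta$ positive definite, whose mean and covariance are real-analytic on a connected open subset $\Theta$ of a Euclidean space. Its \emph{algebraic dimension} $p$ is the transcendence degree over $\R$ of the field generated by the entries of $\mu_\theta$ and $K_\theta$, regarded as functions of $\theta$. At parameter $\theta$, the field $Z$ may be any field as above with this law at the sites. The analyst knows the law of $Z$ and the value of $\tau$, and predictors may use them. The mechanism is the same for all $\theta$. We write $P_\theta,\E_\theta$ before selection, $P_{\theta,q},\E_{\theta,q}$ after selection, and
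\[
 \Risk_{\theta,q}(a)=\E_{\theta,q}\|T-a_R(Y_R)\|^2 .
\]

Call $A\subset\{1,\dots,N\}$ \emph{complete} for a family if every bounded Borel $f$ satisfying
\begin{equation}\label{eq:null}
 \E_\theta[f(X)\mid X_A]=0\quad\text{for all }\theta
\end{equation}
vanishes almost everywhere. The full set is complete, and so is any superset of a complete set. Gaussian convolution is injective on finite signed measures. Hence, if $q$ and $q'$ give the same law of $O$ for every $\theta$ at one value of $\tau$, then $f=q_r-q'_r$ satisfies \eqref{eq:null} with $A=r$. In that case $q_r=q'_r$ for every complete $r$.

We use one standard fact throughout. For bounded $f$, the integral $\int f(y)\exp(b^\top y-y^\top Qy/2)\,dy$ is holomorphic in $(b,Q)$ where $\operatorname{Re}Q$ is positive definite, and it may be differentiated under the integral sign. Gaussian expectations of bounded functions, conditional or not, are therefore analytic in the parameters. By passing to a countable dense set of parameters, the exceptional set of values $x_A$ in \eqref{eq:null} can be chosen independently of $\theta$.

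\section{One pair of mechanisms for a whole family}
\begin{theorem}\label{thm:common}
Let $2\leq n\leq N-2$.

\textup{(a)} Consider an analytic family with $n+p<N$. There are $h\in C_c^\infty(\R^N)$ with $|h|\leq1$, signs $s_r\in\{-1,0,1\}$, and a relatively closed Lebesgue-null set $\Theta_0\subset\Theta$, discrete if $\Theta$ is an interval, with the following properties for all $0<\kappa<1$ and all finite $\tau\geq0$. The mechanisms
\begin{equation}\label{eq:mechanism}
 q^t_r(x)=\binom Nn^{-1}\{1+t\kappa s_rh(x)\},\qquad -1\leq t\leq1,
\end{equation}
give every site conditional inclusion probability $n/N$, and for every $\theta\in\Theta$,
\begin{equation}\label{eq:observed}
 P_{\theta,q^t}(R=r,\,Y_r\in dy)=\binom Nn^{-1}P_\theta(Y_r\in dy).
\end{equation}
The predictors $I_r=\E_\theta[T\mid Y_r]$ and $J_r=\E_{\theta,q^1}[T\mid R=r,Y_r]$ satisfy
\begin{equation}\label{eq:ranking}
 \Risk_{\theta,q^t}(I)-\Risk_{\theta,q^t}(J)=(2t-1)A_{\theta,\tau},
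\end{equation}
where $0<A_{\theta,\tau}<\infty$ for every $\theta\notin\Theta_0$.

\textup{(b)} There is an analytic family with $n+p=N$ whose observation laws determine the mechanism.
\end{theorem}
\begin{proof}
(a) Put $Q=K_\theta^{-1}$ and $b=Q\mu_\theta$. Let $\mathcal E$ be the set of functions
\[
 e_{\theta,\eta}(x)=\exp\{(b+\eta)^\top x-x^\top Qx/2\},
\]
where $\theta\in\Theta$ and $\eta\in\R^N$ is supported on some $n$-subset. We first find a nonzero differential operator with polynomial coefficients that annihilates all of $\mathcal E$.

By induction, $\partial^\alpha e_{\theta,\eta}=H_\alpha e_{\theta,\eta}$, where $H_\alpha$ is a polynomial in $(x,b,Q,\eta)$ of degree at most $|\alpha|$ in $(b,Q,\eta)$. The entries of $b$ and $Q$ generate an integral domain of transcendence degree at most $p$. By the theory of the affine Hilbert function \citep[Chapter~9]{cox2015}, the polynomials of degree at most $D$ in these entries span a space of dimension $O(D^p)$. For $\eta$ supported on a fixed $r$, the polynomials of degree at most $D$ in $(b,Q,\eta)$ therefore span a space of functions of $(\theta,\eta)$ of dimension $O(D^{n+p})$. Expand each $H_\alpha$ in a basis of this space, with coefficients in $\R[x]$. The requirement
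\[
 \sum_{|\alpha|\leq D}c_\alpha(x)H_\alpha=0\quad\text{for all $\theta$, all $r$, and all $\eta$ supported on $r$}
\]
becomes a homogeneous linear system over the field $\R(x)$, with $O(D^{n+p})$ equations and $\binom{N+D}{N}$ unknowns. Since $n+p<N$, it has a nonzero solution for large $D$. Clearing denominators gives the desired operator.

Among all nonzero operators with polynomial coefficients that annihilate $\mathcal E$, choose $\mathcal P=\sum_\alpha c_\alpha\partial^\alpha$ of least order. Its order is positive, because the members of $\mathcal E$ have no zeros. For some $j$ the commutator $\mathcal P_ju=\mathcal P(x_ju)-x_j\mathcal Pu$ is therefore a nonzero operator of smaller order. By minimality, $\mathcal P_je_{\theta_*,\eta_*}\not\equiv0$ for some $\theta_*$ and some $\eta_*$ supported on an $n$-subset $r_*$. Choose $\psi\in C_c^\infty(\R^N)$ with $\int\psi\,\mathcal P_je_{\theta_*,\eta_*}\neq0$, and set
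\[
 h=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(c_\alpha\psi),
\]
scaling $\psi$ so that $|h|\leq1$. Integration by parts gives, for every $e\in\mathcal E$,
\begin{equation}\label{eq:parts}
 \int he=\int\psi\,\mathcal Pe=0,\qquad \int hx_je=\int\psi\,\mathcal P_je .
\end{equation}
The first identity and uniqueness of Laplace transforms give $\E_\theta[h\mid X_r]=0$, and hence $\E_\theta[h\mid Y_r]=0$, for all $\theta$ and $r$. The second shows that the analytic function
\begin{equation}\label{eq:G}
 G(\theta)=\E_\theta\bigl[h(X)X_j\exp(\eta_*^\top X)\bigr]
\end{equation}
is nonzero at $\theta_*$. Its zero set $\Theta_0$ has the stated properties. For $\theta\notin\Theta_0$, the variable $\E_\theta[hX_j\mid X_{r_*}]$ is not almost surely zero. Neither is $\E_\theta[hX_j\mid Y_{r_*}]$, by injectivity of Gaussian convolution.

The remaining steps follow \citet{shirota2026}. Write $r_*=C\cup\{i_1,i_2\}$ with $|C|=n-2$, and take distinct $i_3,i_4\notin r_*$. Let $s_r=1$ on $C\cup\{i_1,i_2\}$ and $C\cup\{i_3,i_4\}$, let $s_r=-1$ on $C\cup\{i_1,i_3\}$ and $C\cup\{i_2,i_4\}$, and let $s_r=0$ otherwise. Then $\sum_rs_r=0$ and $\sum_{r\ni i}s_r=0$ for every $i$, so \eqref{eq:mechanism} is a mechanism with the stated inclusion probabilities. From $\E_\theta[h\mid Y_r]=0$ we obtain \eqref{eq:observed} and
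\[
 J_r-I_r=\kappa s_r\E_\theta[Th\mid Y_r],\qquad \E_{\theta,q^t}[T\mid O]=I_R+t(J_R-I_R).
\]
Let $A_{\theta,\tau}$ be the mean of $\|J_R-I_R\|^2$ under the law \eqref{eq:observed}. It is finite because $h$ is bounded. The risks of $I$ and $J$ exceed the Bayes risk by $t^2A_{\theta,\tau}$ and $(1-t)^2A_{\theta,\tau}$, which proves \eqref{eq:ranking}. Gaussian regression and $\E_\theta[h\mid Y_r]=0$ give
\[
 \E_\theta[Th\mid Y_r](v)=\bigl(k(v,a_1),\dots,k(v,a_N)\bigr)K_\theta^{-1}\,\E_\theta[Xh\mid Y_r].
\]
This function is continuous in $v$ and equals $\E_\theta[hX_j\mid Y_r]$ at $a_j$. For $\theta\notin\Theta_0$, the pattern $r_*$ thus makes $A_{\theta,\tau}$ positive.

(b) Fix $K$ and an $N\times(N-n)$ Vandermonde matrix $V$ with distinct nodes. Put $\mu_\theta=KV\theta$ for $\theta\in\R^{N-n}$, so that $p=N-n$. The density of $X$ is proportional to $\exp(\theta^\top V^\top x-x^\top K^{-1}x/2)$. The rows of $V$ outside any $n$-subset $r$ form an invertible matrix, so $r$ is complete by uniqueness of Laplace transforms.
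\end{proof}

We say that a family \emph{admits a common reversal} if the conclusion of Theorem~\ref{thm:common}(a) holds for it. In that case, for $\theta\notin\Theta_0$, the predictor $J$ is strictly better under $q^1$ and $I$ is strictly better under $q^{-1}$. Samples from independent fields cannot distinguish these two mechanisms, whatever parameter values are chosen for those fields.

\section{Varying the Mat\'ern range}
For $\nu>0$, let $M_\nu(x)=2^{1-\nu}x^\nu\mathcal K_\nu(x)/\Gamma(\nu)$ be the Mat\'ern correlation, where $\mathcal K_\nu$ is the modified Bessel function and $M_\nu(0)=1$. Fix a nonempty open interval $\Lambda\subset(0,\infty)$ of inverse ranges. Let $\mathcal M_\nu$ be the analytic family of centered laws with covariances $M_\nu(\lambda|a_i-a_j|)$, $\lambda\in\Lambda$. Write
\[
 B(x)=e^xM_\nu(x).
\]
If $\nu$ is a \emph{half-integer}, meaning $\nu\in\{1/2,3/2,\dots\}$, then $B$ is a polynomial with $B(0)=1$. The exponential covariance is the case $\nu=1/2$, where $B=1$.

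Let $\delta_1<\dots<\delta_m$ be the distinct positive distances between sites, and let $\varrho$ be the dimension of their rational span. They are integer combinations of $\varrho$ real numbers $\beta_i$. For half-integer $\nu$ the covariances lie in the field generated by $\lambda$ and the functions $e^{-\lambda\beta_i}$, and $\lambda$ is not needed when $\nu=1/2$. Thus
\begin{equation}\label{eq:rank}
 p\leq\varrho\quad\text{if }\nu=1/2,\qquad p\leq\varrho+1\quad\text{if }\nu\in\{3/2,5/2,\dots\}.
\end{equation}
Letting a constant mean and the variance vary as well raises these bounds by two.

Other smoothness values behave differently because of the following lemma, proved in Section~\ref{sec:bessel}. Put $\mathbf B(\lambda)=(B(\lambda\delta_1),\dots,B(\lambda\delta_m))$.
\begin{lemma}\label{lem:bessel}
Suppose that $\nu>0$ is not a half-integer. If a complex polynomial $P$ satisfies $P(\mathbf B(\lambda))=O(e^{-c\lambda})$ as $\lambda\to\infty$ for some $c>0$, then $P=0$.
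\end{lemma}

For $z\in\R^m$, let $K(z)$ have unit diagonal and entry $z_l$ at each pair of sites at distance $\delta_l$. Let $\mathcal C$ be the family of laws $N(0,K(z))$ with $K(z)$ positive definite. Its parameter set is open and convex and contains $0$.

\begin{proposition}\label{prop:transfer}
Let a bounded Borel function $f$ have mean zero under every law in $\mathcal M_\nu$.

\textup{(a)} It has mean zero under every law in $\mathcal M_{1/2}$.

\textup{(b)} If $\nu$ is not a half-integer, or if $\delta_1,\dots,\delta_m$ are rationally independent, it has mean zero under every law in $\mathcal C$.

\noindent Consequently a set is complete for $\mathcal M_\nu$ if it is complete for $\mathcal M_{1/2}$ or, under either condition in \textup{(b)}, for $\mathcal C$.
\end{proposition}
\begin{proof}
Let $L(z)$ be the mean of $f$ under $N(0,K(z))$, and put $z_l(\lambda)=M_\nu(\lambda\delta_l)$. By analyticity, $L(z(\lambda))=0$ for all $\lambda>0$. Near zero, $L(z)=\sum_\alpha\ell_\alpha z^\alpha$ with $|\ell_\alpha|\leq C^{|\alpha|+1}$. Give $z^\alpha$ the weight $\sum_l\alpha_l\delta_l$, and let $L_w$ be the sum of the terms of weight $w$. Only finitely many monomials have weight below any given bound. Each $L_w$ is thus a polynomial, and
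\[
 L_w(z(\lambda))=e^{-w\lambda}L_w(\mathbf B(\lambda)).
\]

We show by induction on $w$ that $L_w(\mathbf B(\lambda))\equiv0$. Assume this for smaller weights, let $w'$ be the next weight after $w$, and choose $\varepsilon>0$ with $(1-\varepsilon)w'>w$. For large $\lambda$ we have $|z_l(\lambda)|\leq e^{-(1-\varepsilon)\lambda\delta_l}/(2C)$ for every $l$. Hence
\[
 |L_w(z(\lambda))|=\Bigl|\sum_{u\geq w'}L_u(z(\lambda))\Bigr|\leq 2^mC\,e^{-(1-\varepsilon)w'\lambda},
\]
so $L_w(\mathbf B(\lambda))$ decays exponentially. If $\nu$ is not a half-integer, Lemma~\ref{lem:bessel} gives $L_w=0$. If $\nu$ is a half-integer, $L_w(\mathbf B(\lambda))$ is a polynomial in $\lambda$ that tends to zero, and so vanishes identically. This completes the induction.

Setting $\lambda=0$ gives $L_w(1,\dots,1)=0$ for all $w$. Therefore $L(e^{-\lambda\delta_1},\dots,e^{-\lambda\delta_m})=0$ for large $\lambda$, and (a) follows by analyticity. Under either condition in (b), every $L_w$ is zero: we have shown this under the first, and under the second $L_w$ has a single term, with coefficient $L_w(1,\dots,1)$. Thus $L\equiv0$. For the last assertion, apply (a) or (b) to $f(x)g(x_A)$ for all bounded Borel $g$.
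\end{proof}

For $\nu=1$, for instance, a mechanism that is undetectable over an arbitrarily short interval of ranges is undetectable throughout $\mathcal C$. On a grid such mechanisms exist, because there are few distinct distances. Below, an isotropic field has constant mean and a covariance depending only on distance.

\begin{corollary}\label{cor:grid}
Let $2\leq n\leq N-m-3$. There are mechanisms \eqref{eq:mechanism} with conditional inclusion probabilities $n/N$ for which \eqref{eq:observed} and \eqref{eq:ranking} hold under every isotropic Gaussian field with continuous covariance that is nonsingular at the sites. For each $\nu$ that is not a half-integer, $A_{\theta,\tau}>0$ for the Mat\'ern field with almost every mean, variance and range. On a planar square grid, $m=O(N/\sqrt{\log N})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:common} to the laws $N(\mu\mathbf 1,\sigma^2K(z))$, for which $p=m+2$. The function $G$ in \eqref{eq:G} is the mean of a bounded function $f$. For some $(\mu,\sigma)$ it is not identically zero in $z$. Proposition~\ref{prop:transfer}(b), applied to $f(\mu\mathbf 1+\sigma x)$, shows that it is not identically zero on the curve $z(\lambda)$. As an analytic function of $(\mu,\sigma,\lambda)$ it is therefore nonzero almost everywhere. On a square grid, the squared distances in lattice units are sums of two squares not exceeding $2N$. There are $O(N/\sqrt{\log N})$ of these by Landau's theorem, as observed by \citet{erdos1946}.
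\end{proof}

A $10\times10$ grid has $m=50$, so the corollary covers all sample sizes from $2$ to $47$.

\section{Site spacing, smoothness and identification}
Number collinear sites in their order along the line, and call $g_i=|a_{i+1}-a_i|$ the \emph{gaps}. Positive numbers are \emph{commensurable} if all their ratios are rational. The next lemma is proved in Section~\ref{sec:hermite}.

\begin{lemma}\label{lem:complete}
\textup{(a)} If the $\binom N2$ distances are distinct, every nonempty set is complete for $\mathcal C$.

\textup{(b)} For four collinear sites with $g_1\geq g_3$, the pairs $12$ and $14$ are complete for $\mathcal C$.

\textup{(c)} For collinear sites, let $i\in A$ and $j\notin A$ be adjacent. Suppose that the gap between them lies outside the rational span of the other gaps that have an endpoint outside $A$. If $A\cup\{j\}$ is complete for $\mathcal M_{1/2}$, then so is $A$.
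\end{lemma}

\begin{theorem}\label{thm:four}
Select two of four collinear sites.

\textup{(a)} If the gaps are commensurable, $\mathcal M_{1/2}$ admits a common reversal.

\textup{(b)} Suppose that the gaps are not commensurable, or that $\nu$ is not a half-integer. If two mechanisms have the same conditional site inclusion probabilities and, for some $\tau$, the same observation laws throughout $\mathcal M_\nu$, then they are equal. In particular $\mathcal M_\nu$ admits no common reversal.
\end{theorem}
\begin{proof}
In (a), \eqref{eq:rank} gives $n+p\leq3<N$, so Theorem~\ref{thm:common} applies.

For (b), we use \citet[Proposition~1]{shirota2026}: in the pair order $(12,34,13,24,14,23)$, two mechanisms with equal conditional site inclusions differ by $(v_1,v_1,v_2,v_2,v_3,v_3)$ with $v_1+v_2+v_3=0$. It thus suffices to find complete pairs in two of the three matchings.

If $\nu$ is not a half-integer, reverse the numbering if necessary so that $g_1\geq g_3$. Lemma~\ref{lem:complete}(b) and Proposition~\ref{prop:transfer} supply the pairs $12$ and $14$.

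If the gaps are not commensurable, Proposition~\ref{prop:transfer} lets us take $\nu=1/2$. By Lemma~\ref{lem:complete}(c), the triples $123$ and $234$ are complete, and we apply that part once more to reach pairs. At least one of $g_2/g_3$ and $g_1/g_2$ is irrational. In the first case $12$ is complete, and in the second $34$ is complete. If $g_1/g_3$ is irrational, $23$ is also complete. Otherwise $g_2$ lies outside the rational span of $g_1,g_3$, and the choice $i=3$, $j=2$ shows that $13$ is complete.
\end{proof}

For typical sites, no information about inclusion probabilities is needed.

\begin{theorem}\label{thm:general}
Let $1\leq n<N$, $\nu>0$ and $0\leq\tau<\infty$. The observation laws throughout $\mathcal M_\nu$ determine the mechanism in each of the following cases:

\textup{(a)} the $\binom N2$ distances are rationally independent;

\textup{(b)} the sites are collinear and the gaps are rationally independent;

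\textup{(c)} the $\binom N2$ distances are distinct and $\nu$ is not a half-integer.

\noindent In every dimension, almost every configuration satisfies \textup{(a)} or \textup{(b)}. If the distances are distinct and commensurable and $2\leq n\leq N-3$, then $\mathcal M_\nu$ admits a common reversal if and only if $\nu$ is a half-integer.
\end{theorem}
\begin{proof}
In cases (a) and (c), every pattern is complete by Lemma~\ref{lem:complete}(a) and Proposition~\ref{prop:transfer}. In case (b), any nonempty set can be enlarged to the full set one adjacent site at a time, and Lemma~\ref{lem:complete}(c) applies at each step. Proposition~\ref{prop:transfer} carries completeness from $\mathcal M_{1/2}$ to $\mathcal M_\nu$.

For $d=1$, condition (b) fails only on countably many hyperplanes. For $d\geq2$, a nontrivial integer combination of the distances is analytic on the connected set of configurations of distinct points in $\R^d$. It is not identically zero: if $|a_i-a_j|$ has a nonzero coefficient, its continuous extension is not differentiable where only $a_i$ and $a_j$ coincide. Its zero set is therefore null, and (a) holds almost everywhere.

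Finally, commensurable distances and half-integer $\nu$ give $p\leq2$ by \eqref{eq:rank}, so Theorem~\ref{thm:common} applies for $2\leq n\leq N-3$. The converse is case (c).
\end{proof}

The five sites $\{0,1,4,9,11\}/11$ with $n=2$ illustrate the last assertion. A common reversal exists for $\nu=1/2,3/2,5/2,\dots$, and the mechanism is identified for every other $\nu$.

\section{Scope and implications}
Varying the field law does not by itself remove the ambiguity found by \citet{shirota2026}. On a grid, variation over all isotropic covariances can leave it in place. At typical irregular sites, variation of the range alone removes it. This identification needs infinitely many ranges when $2\leq n\leq N-2$. For a finite set of Gaussian laws, the linear system in the proof of Theorem~\ref{thm:common} has $O(D^n)$ equations. That proof then gives mechanisms that are undetectable under all these laws and reverse the ranking under at least one.

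Our statements concern exact equality of laws and a mechanism that does not change with the parameter. We give neither a quantitative lower bound on $A_{\theta,\tau}$ nor a rate for estimating an identified mechanism. We have not shown that $\Theta_0$ can be taken empty in the Mat\'ern examples. Theorem~\ref{thm:four} leaves one case undecided, namely commensurable gaps with $\nu\in\{3/2,5/2,\dots\}$.

\paragraph{Data and code availability.}
The results use no data and no computer calculation.
\paragraph{Supplementary material.}
The supplement below proves Lemmas~\ref{lem:bessel} and~\ref{lem:complete}.

\begingroup
\raggedright
\endgroup

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplement}

\section{Asymptotic independence of Mat\'ern correlations}\label{sec:bessel}
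This section proves Lemma~\ref{lem:bessel}, using the Stokes phenomenon for $\mathcal K_\nu$. Continue $B$ to the sector $|\arg z|\leq5\pi/4$ on the Riemann surface of the logarithm. Uniformly in this sector, $B(z)\to1$ as $z\to0$, and $B(z)\sim c_\nu z^{\nu-1/2}$ as $|z|\to\infty$ with $c_\nu>0$. For $x>0$ we also have
\[
 \mathcal K_\nu(xe^{\pi i})+\mathcal K_\nu(xe^{-\pi i})=2\cos(\pi\nu)\,\mathcal K_\nu(x).
\]
These facts follow from \citet[10.30.2, 10.34.2 and 10.40.2]{nist2010}. Write $\mathbf B^\pm(x)=\mathbf B(xe^{\pm\pi i})$ and $\zeta=-e^{-2\pi i\nu}$. The last identity becomes
\begin{equation}\label{eq:stokes}
 \mathbf B^-(x)=\zeta\,\mathbf B^+(x)+\xi(x),\qquad
 \xi_l(x)=2e^{-\pi i\nu}\cos(\pi\nu)\,e^{-2\delta_lx}B(\delta_lx).
\end{equation}
Because $\nu$ is not a half-integer, $|\xi_l(x)|$ is asymptotic to a positive multiple of $x^{\nu-1/2}e^{-2\delta_lx}$.

We first prove the following claim.
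\begin{quote}
$(*)$ If $P$ is a polynomial and $P(\mathbf B(\lambda))$ decays exponentially along one of the rays $\arg\lambda\in\{0,\pi,-\pi\}$, then $P(\mathbf B(\lambda))$ vanishes throughout the sector.
\end{quote}
For a large integer $D$, the function $F(w)=P(\mathbf B(w^{5/2}))/(1+w)^D$ is bounded and continuous on $\operatorname{Re}w\geq0$ and holomorphic inside. It is $O(\exp(-c|w|^{5/2}))$ on an interior ray, which splits the half-plane into two sectors of opening less than $\pi$. For any $u>0$, the function $e^{uw}F(w)$ has exponential type and is bounded on the boundaries of both sectors. By the Phragm\'en--Lindel\"of theorem it is bounded on the half-plane. It is then bounded by its supremum on the imaginary axis, which does not depend on $u$. Letting $u\to\infty$ gives $F=0$ and proves $(*)$.

Suppose that the lemma fails. By $(*)$ there is a nonzero polynomial $P$ with $P(\mathbf B)\equiv0$. Choose one of least total degree; it is not constant. Since $P(\mathbf B^-)=0$, \eqref{eq:stokes} gives
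\begin{equation}\label{eq:jump}
 P(\zeta\mathbf B^+)=P(\mathbf B^--\xi)-P(\mathbf B^-).
\end{equation}
The right side decays exponentially, because $\xi$ does and $\mathbf B^-$ grows at most polynomially. Applying $(*)$ to the polynomial $P(\zeta\,\cdot)$ shows that both sides of \eqref{eq:jump} are zero.

Let $l$ be the least index of a variable that occurs in $P$. Expand the right side of \eqref{eq:jump} in powers of $\xi$. Every term other than the linear term in $\xi_l$ contains either a factor $\xi_{l'}$ with $\delta_{l'}>\delta_l$ or the factor $\xi_l^2$. Hence, for some $c>0$,
\[
 0=-\xi_l(x)\,(\partial_lP)(\mathbf B^-(x))+O\bigl(e^{-(2\delta_l+c)x}\bigr).
\]
Division by $\xi_l(x)$ shows that $(\partial_lP)(\mathbf B^-(x))$ decays exponentially. By $(*)$, $(\partial_lP)(\mathbf B)\equiv0$. The polynomial $\partial_lP$ is nonzero and has smaller degree than $P$, a contradiction. \qed

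\section{Complete sets of sites}\label{sec:hermite}
This section proves Lemma~\ref{lem:complete}. In each part, $f$ is bounded and satisfies \eqref{eq:null} for the family in question.

\paragraph{Hermite coefficients for the family $\mathcal C$.}
Let $\phi_K$ be the $N(0,K)$ density and $\phi$ the standard normal density in any dimension. Let $D_l$ be the sum of $\partial_i\partial_j$ over the pairs $i<j$ at distance $\delta_l$. Taking Fourier transforms gives the classical identity $\partial\phi_{K(z)}/\partial z_l=D_l\phi_{K(z)}$. For almost every $x_A$, the integral $\int f\phi_{K(z)}\,dx_{A^c}$ vanishes for all admissible $z$. Differentiation at $z=0$ yields
\begin{equation}\label{eq:moments}
 \int f(x)\,\bigl(D_1^{k_1}\cdots D_m^{k_m}\phi\bigr)(x)\,dx_{A^c}=0\qquad\text{for all }k_1,\dots,k_m\geq0 .
\end{equation}
For a multi-index $\alpha$ on $A^c$, put
\[
 f_\alpha(x_A)=\int f(x)\,\partial^\alpha\phi(x_{A^c})\,dx_{A^c}.
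\]
These are nonzero multiples of the Hermite coefficients of $f(x_A,\cdot)$, so it suffices to show that they all vanish for almost every $x_A$. A nonzero constant-coefficient operator maps $\phi(x_A)$ to a nonzero polynomial times $\phi(x_A)$. We may therefore divide by any such factor almost everywhere.

\paragraph{Part (a).}
It suffices to treat $A=\{i\}$. Each $\partial_i\partial_j$ is one of the $D_l$. Using $\prod_{j\neq i}(\partial_i\partial_j)^{\alpha_j}$ in \eqref{eq:moments} gives $\phi^{(|\alpha|)}(x_i)f_\alpha(x_i)=0$, so $f_\alpha=0$.

\paragraph{Part (b) when $g_1>g_3$.}
The pairs $14$ and $13$ have the two largest distances, and neither distance is repeated. Thus $\partial_1\partial_4$ and $\partial_1\partial_3$ are among the $D_l$. The pair $24$ can share its distance only with $12$. Its operator is therefore $\partial_2U$, where $U=\partial_4$ or $U=\partial_1+\partial_4$. For $A=12$, the operator $(\partial_1\partial_3)^a(\partial_1\partial_4)^b$ gives
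\[
 \partial_1^{a+b}\phi(x_A)\,f_{(a,b)}(x_A)=0.
\]
For $A=14$, the operator $(\partial_2U)^a(\partial_1\partial_3)^b$ gives
\[
 U^a\partial_1^b\phi(x_A)\,f_{(a,b)}(x_A)=0.
\]
Both pairs are complete.

\paragraph{Part (b) when $g_1=g_3$.}
The two largest distances now give the operators $\partial_1\partial_4$ and $W=\partial_1\partial_3+\partial_2\partial_4$. For $A=12$, the operator $W^a(\partial_1\partial_4)^b$ equals $\partial_1^{a+b}\partial_3^a\partial_4^b$ plus terms of lower order in $\partial_3$. Induction on $a$ gives $f_{(a,b)}=0$ for all $a,b$.

For $A=14$, fix $x_A$ and an integer $M\geq0$. Define the homogeneous constant-coefficient operator
\[
 \Pi=\sum_{a=0}^M\binom Ma f_{(a,M-a)}(x_A)\,\partial_4^a\partial_1^{M-a}.
\]
Using $W^M(\partial_1\partial_4)^b$ in \eqref{eq:moments} gives $\bigl(\Pi(\partial_1\partial_4)^b\phi\bigr)(x_A)=0$ for all $b$. These numbers are the derivatives at $\rho=0$ of $(\Pi\phi_\rho)(x_A)$, where $\phi_\rho$ is the standardized bivariate normal density with correlation $\rho$. By analyticity, $(\Pi\phi_\rho)(x_A)=0$ for $|\rho|<1$.

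In the coordinates $u=(x_1+x_4)/\sqrt2$ and $v=(x_1-x_4)/\sqrt2$, the density $\phi_\rho$ is a product of normal densities with variances $1+\rho$ and $1-\rho$. The ratio $\partial_u^{M-a}\partial_v^a\phi_\rho/\phi_\rho$ is thus rational in $\rho$. Its $v$-factor is $\{-v/(1-\rho)\}^a$ plus lower powers of $1/(1-\rho)$, and its $u$-factor at $\rho=1$ is a nonzero polynomial in $u$. For almost every $x_A$, the ratio therefore has a pole of order exactly $a$ at $\rho=1$. The $M+1$ ratios are then linearly independent functions of $\rho$. Since $\Pi$ is a linear combination of the operators $\partial_u^{M-a}\partial_v^a$, it follows that $\Pi=0$. As $M$ was arbitrary, $14$ is complete.

\paragraph{Part (c).}
Let $\gamma$ be standard normal measure in any dimension, and let $\chi_0,\chi_1,\dots$ be the orthonormal Hermite polynomials. For $|\rho|<1$, Mehler's kernel is
\[
 \omega_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Bigl\{\frac{x^2}2-\frac{(x-\rho y)^2}{2(1-\rho^2)}\Bigr\}=\sum_{l\geq0}\rho^l\chi_l(x)\chi_l(y).
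\]
It is symmetric. For fixed $x$ it is bounded in $y$, and the series converges in $L^2(\gamma)$. Under $\mathcal M_{1/2}$, the vector $X$ is a Markov chain with density $\prod_e\omega_{\rho_e}(x_e,x_{e+1})$ relative to $\gamma$, where $\rho_e=\exp(-\lambda g_e)$.

Let $E$ index the gaps with an endpoint outside $A$, and let $e_0\in E$ index the gap between $i$ and $j$. For $\rho\in(-1,1)^E$ put
\[
 F(\rho)=\int f(x)\prod_{e\in E}\omega_{\rho_e}(x_e,x_{e+1})\,d\gamma(x_{A^c}).
\]
The omitted factors are positive and depend only on $x_A$. For almost every $x_A$, the analytic function $F$ therefore vanishes on the curve $\rho_e=\exp(-\lambda g_e)$, first for $\lambda\in\Lambda$ and then for all $\lambda>0$. Fix such an $x_A$, with $x_i$ outside the countable set of zeros of the $\chi_l$.

Write $F(\rho)=\sum_\alpha F_\alpha\rho^\alpha$ near zero. Along the curve, for large $\lambda$, this is an absolutely convergent Dirichlet series with sum zero. Uniqueness of its coefficients gives
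\[
 \sum_{\alpha:\ \sum_e\alpha_eg_e=w}F_\alpha=0\qquad\text{for every }w.
\]
By the hypothesis on $g_{e_0}$, the value $w$ determines both $\alpha_{e_0}$ and $\sum_{e\neq e_0}\alpha_eg_e$. Hence $F$ still vanishes when $\rho_{e_0}$ is replaced by a free variable $t$ and the other coordinates stay on the curve. This holds for small $t$ and large $\lambda$, and by analyticity for all $|t|<1$ and $\lambda>0$.

Let $u_\lambda(x_j)$ be obtained from the integral defining $F$ by deleting the factor $e_0$, keeping the other correlations on the curve, and not integrating over $x_j$. With $f$ replaced by $1$, this integral is a product of Mehler kernels, at most one of which involves $x_j$. Thus $u_\lambda$ is bounded. We have shown that
\[
 0=\int\omega_t(x_i,y)u_\lambda(y)\,d\gamma(y)=\sum_{l\geq0}t^l\chi_l(x_i)\int\chi_lu_\lambda\,d\gamma\qquad(|t|<1).
\]
All Hermite coefficients of $u_\lambda$ vanish, so $u_\lambda=0$ almost everywhere. Up to a positive factor, $u_\lambda(x_j)$ is the conditional mean of $f$ given $X_{A\cup\{j\}}=(x_A,x_j)$. Therefore $f$ satisfies \eqref{eq:null} for $A\cup\{j\}$, and completeness of that set gives $f=0$ almost everywhere. \qed
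\end{document}
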